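# Optimal Error Exponents for Distributed Clustering Over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents that pursue different objectives must find out which neighbors share their own. Zhao and Sayed proposed a threshold test for this task and concluded, from a Gaussian approximation, that its Type-I and Type-II error probabilities are $O(e^{-c/\mu})$ in the step-size $\mu$. We show that this conclusion fails under their moment assumptions. We then add a local gate to the test and prove exponential decay for general convex costs and state-dependent martingale noise, assuming only a known bound on the noise variance. The exponents are explicit, and a matching converse shows that they are minimax optimal among all rules, centralized or not, that react to changes equally fast. Under a further mild condition, the final estimates are exponentially close to those of a network that knows its clusters.

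## I. Introduction

Diffusion strategies with a constant step-size $\mu$ let a network learn continuously from streaming data [2]. When the agents seek different models, averaging across the wrong links introduces bias. Zhao and Sayed [1] addressed this problem with two recursions. The first produces auxiliary estimates, and a link is kept when the estimates at its ends are close. The second learns over the links that are kept. Their main conclusion is that both clustering error probabilities are $O(e^{-c/\mu})$. They reach it by proving a central limit theorem and computing the tails of the limit law, and the integrated scheme of [3] is analyzed through the same approximation. However, a central limit theorem describes deviations of order $\sqrt\mu$, whereas a clustering error is a deviation of order one.

Other results do not close this gap. Quantitative Gaussian approximations such as [4] control tail probabilities up to additive terms that are polynomial in $\mu$. The large-deviation results for linear diffusion detectors [5] and for stochastic gradient descent [6] assume exponential moments. The balance between error probability and adaptation speed is studied in [7] for known densities. In change detection, [8] and [9] treat heavy-tailed data, and [10] finds the sharp delay constant for bounded data. Those three works concern the mean of the observations. Here the unknown is the minimizer of a convex function, seen through noisy gradients at points that depend on the past. We know of no earlier proof of exponential decay for this problem under moment assumptions, and no earlier determination of its best exponents.

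This article goes beyond [1] in three respects. First, we prove exponential decay of both errors under weaker regularity conditions: second moments replace fourth moments, and no Lipschitz condition on the Hessians or the noise covariance is needed (Theorem 1). Second, we prove that our exponents are optimal (Theorem 2). Third, we quantify the effect of clustering errors on the final estimates (Theorem 3). The price is a modified test that uses a known bound on the noise variance. Proposition 1 shows that the test has to be modified, and that some prior bound on the noise is necessary.

Several ingredients come from earlier work. The two-recursion architecture is that of [1]. The function $K$ below is the equal-variance case of the Nishiyama–Sason bound [11] on relative entropy with given means and variances, which two-point laws attain. Bounding an exponential by a quadratic follows the duality for moment classes in [12] and the method of [13]. The converse uses a standard change of measure [14]. Confirming an unreliable estimate before acting on it is an idea from feedback coding [15], and the need for a moment bound has a precedent in [16].

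*Notation*: $\|\cdot\|$ is the Euclidean norm, matrix inequalities are in the semi-definite order, and $x_+=\max\{x,0\}$. Logarithms are natural, and $\mathrm{KL}$ is relative entropy.

## II. Problem Formulation

There are $N$ agents on an undirected graph. Agent $j$ has a convex cost $J_j:\mathbb R^M\to\mathbb R$ with a designated minimizer $w_j^o$, and at each time $i\ge1$ it has access to a sample gradient $\widehat{\nabla J}_{j,i}(\cdot)$. As in [1], a *cluster* consists of the agents with a common minimizer. The agents are partitioned into *groups*, which are connected sets known in advance to lie within one cluster. Groups may be singletons. The set $\mathcal N_j^g$ consists of $j$ and its neighbors in the same group.

Fix a link between agents $k\in\mathcal G_1$ and $\ell\in\mathcal G_2$ from different groups, and let
$$d=\|w_k^o-w_\ell^o\|.$$
Choosing the threshold in [1] requires a lower bound on the distance between clusters. We denote this bound by $\Delta>0$ and assume throughout that $d=0$ or $d\ge\Delta$.

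A *rule* produces decisions $D_i\in\{0,1\}$, where $1$ means "same cluster". The decision $D_i$ may be any randomized function of the sample gradient functions of all agents up to time $i$. We write $P_e(i)$ for the probability that $D_i$ is wrong. This is the Type-I error when $d=0$ and the Type-II error when $d\ge\Delta$.

A rule that never forgets can drive $P_e(i)$ to zero, but it cannot track changes. Rules must therefore be compared at equal speed.

**Definition 1 (Reaction time).** A sequence of rules indexed by $n$ *reacts within $n$ iterations* on a class of models if the following holds for any two models $Q,P$ in the class whose data are i.i.d. over time. When the data follow $Q$ up to time $\tau$ and $P$ afterwards,
$$\limsup_{n\to\infty}\ \limsup_{\tau\to\infty}\ \mathbb P[D_{\tau+n}\text{ is wrong for }P]<1. \tag{1}$$

A diffusion strategy adapts on the time scale $1/\mu$, so the regime of [1] is $n=\lceil T/\mu\rceil$ with $T>0$ fixed.

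## III. Models and Assumptions

Fix constants $0\le\lambda_j\le L$, $\sigma_j>0$ and $R\ge\Delta$, where each group contains an agent with $\lambda_j>0$.

**Assumption 1 (Costs).** Each $J_j$ is twice continuously differentiable, and $\lambda_jI\le\nabla^2J_j(w)\le LI$ for all $w$.

**Assumption 2 (Gradient noise).** The noise $s_{j,i}(w)=\widehat{\nabla J}_{j,i}(w)-\nabla J_j(w)$ is adapted to a filtration $\{\mathcal F_i\}$. For every $\mathcal F_{i-1}$-measurable $w$,
$$\mathbb E[s_{j,i}(w)\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[s_{j,i}(w)s_{j,i}(w)^{\mathsf T}\mid\mathcal F_{i-1}]\le\sigma_j^2\max\Big\{1,\frac{\|w-w_j^o\|^2}{R^2}\Big\}I. \tag{2}$$

Let $\mathcal M_{\rm dep}$ be the class of all such models, with arbitrary dependence across agents. Let $\mathcal M_{\rm ind}$ be the subclass in which the noises of different agents at time $i$ are conditionally independent given $\mathcal F_{i-1}$.

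Every model of [1] is covered. Its fourth-moment condition, applied with all other agents at their minimizers, gives $\mathbb E[\|s_{j,i}(w)\|^2\mid\mathcal F_{i-1}]\le\alpha\|w-w_j^o\|^2+\sigma_s^2$. Hence (2) holds with $\sigma_j^2=\sigma_s^2+\alpha R^2$.

Unless stated otherwise, $C$, $c$ and $n_0$ are positive constants that depend only on $M$, the graph, the groups, the combination weights, and $\lambda_j,\sigma_j,L,R,\Delta$. Their values may change between lines.

## IV. Proposed Algorithm and Main Results

Given $n$, set
$$h=\lfloor n^{1/16}\rfloor,\qquad \epsilon=1/h,\qquad b=\lfloor n/(h+2)\rfloor,\qquad \nu=n^{-3/4}.$$
We always take $n\ge n_0$, so that in particular $h>N$ and $\epsilon<\Delta/2$.

The first recursion is that of [1], run with step-size $\nu$ from $w_{j,0}=0$:
$$g_{j,i}=\widehat{\nabla J}_{j,i}(w_{j,i-1}),\qquad w_{j,i}=\sum_{m}A_{mj}\,(w_{m,i-1}-\nu g_{m,i}). \tag{3}$$
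The matrix $A$ is nonnegative, its columns sum to one, and $A_{mj}>0$ exactly when $m\in\mathcal N_j^g$. The vector $\widetilde W_i$ stacks the errors $w_j^o-w_{j,i}$.

The gate monitors the clipped gradients $y_{j,i}=g_{j,i}\min\{1,h^2/\|g_{j,i}\|\}$. Frame $t$ consists of the times $(t-1)b<i\le tb$. Agent $j$ is *quiet* in frame $t$ if the following three conditions hold, with sums taken over the frame:
$$\|w_{m,i}-w_{j,(t-1)b}\|\le\epsilon^2\quad\text{for all }m\in\mathcal N_j^g\text{ and }(t-1)b\le i\le tb, \tag{4}$$
$$\Big\|\frac1b\sum_iy_{j,i}\Big\|\le\epsilon, \tag{5}$$
$$\frac1b\sum_iy_{j,i}y_{j,i}^{\mathsf T}\le(\sigma_j^2+\epsilon)I. \tag{6}$$

---

**Gated clustering and learning**

Start with counters $\chi_{j,0}=0$, estimates $w'_{j,0}=0$, and $D_0=0$ on all links between groups. At each time $i\ge1$:

1. Run (3).
2. Run the learning recursion
$$w'_{j,i}=\sum_mA'_{mj}(i-1)\big(w'_{m,i-1}-\mu\widehat{\nabla J}_{m,i}(w'_{m,i-1})\big), \tag{7}$$
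where $A'(i-1)$ is the Metropolis matrix of the in-group links together with the links that have $D_{i-1}=1$.
3. If $i=tb$, set $\chi_{j,t}=\min\{h,\,1+\min_{m\in\mathcal N_j^g}\chi_{m,t-1}\}$ if $j$ is quiet in frame $t$, and $\chi_{j,t}=0$ otherwise.
4. If $i=tb$ and $\chi_{k,t}=\chi_{\ell,t}=h$, set $D_i=1$ when $\|w_{k,i}-w_{\ell,i}\|\le\epsilon$, and set $D_i=0$ when $\|w_{k,i}-w_{\ell,i}\|\ge\Delta-\epsilon$. In all other cases keep $D_i=D_{i-1}$.

---

Each of the two assignments in step 4 is called an *update*, even if it repeats the previous value. The gate needs no extra gradient evaluations. It costs $O(M^2)$ memory per agent and one transmitted counter per frame. It uses $\sigma_j$ and $\Delta$, but not $\lambda_j$, $L$, $R$ or the dependence between agents.

To state the exponents, define the increasing function
$$K(x)=\frac{2x}{\sqrt{4+x^2}}\,\operatorname{arsinh}\frac x2,\qquad x\ge0. \tag{8}$$
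Equivalently, $K(2\sinh\varphi)=2\varphi\tanh\varphi$. Let $\beta_j=\lambda_j/\sigma_j$ and $\kappa_a=1/\max_{j\in\mathcal G_a}\beta_j$ for $a=1,2$. Put
$$\mathcal E_{\rm dep}(\delta)=K\Big(\frac{\delta}{\kappa_1+\kappa_2}\Big),\qquad \mathcal E_{\rm ind}(\delta)=\min_{\substack{\rho_1,\rho_2\ge0\\ \rho_1+\rho_2=\delta}}\ \sum_{a=1}^2\sum_{j\in\mathcal G_a}K(\beta_j\rho_a). \tag{9}$$
Below, $(\mathcal M,\mathcal E)$ stands for either $(\mathcal M_{\rm dep},\mathcal E_{\rm dep})$ or $(\mathcal M_{\rm ind},\mathcal E_{\rm ind})$. We set $\delta=\Delta$ if $d=0$, and $\delta=\min\{d,R\}$ if $d\ge\Delta$.

**Theorem 1 (Exponential decay).** For $n\ge n_0$ and every model in $\mathcal M$, the gated rule has the following properties.

(a) If the model is in force from time $\tau+1$ on, then, whatever happened earlier,
$$\mathbb P[D_{\tau+n}\text{ is wrong}\mid\mathcal F_\tau]\le Cn^{-1/4}(1+\|\widetilde W_\tau\|^2).$$
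In particular, the rule reacts within $n$ iterations on $\mathcal M$.

(b) If the model is always in force, then for all $i\ge n^2$,
$$P_e(i)\le\exp\big(-n\mathcal E(\delta)+Cn^{15/16}\big)+n^{-n/5}\,\mathbb E\|\widetilde W_{i-n^2}\|^2.$$
Moreover, $\limsup_{i\to\infty}P_e(i)\le\exp(-n\mathcal E(\delta)+Cn^{15/16})$.

**Theorem 2 (Converse).** For each $d\in\{0\}\cup[\Delta,R]$, the class $\mathcal M$ contains a model with separation $d$, quadratic costs and bounded i.i.d. noise under which every sequence of rules that reacts within $n$ iterations on $\mathcal M$ satisfies
$$\liminf_{i\to\infty}P_e(i)\ge\exp\big(-n\mathcal E(\delta)-O(\sqrt n)\big).$$

Take $n=\lceil T/\mu\rceil$, and let $\mathcal M(d)$ denote the models in $\mathcal M$ with separation $d$. For the gated rule, the two theorems give
$$\lim_{\mu\to0}\ \mu\log\sup_{\mathcal M(d)}\ \limsup_{i\to\infty}P_e(i)=\begin{cases}-T\,\mathcal E(\Delta),&d=0\quad\text{(Type I)},\\ -T\,\mathcal E(d),&\Delta\le d\le R\quad\text{(Type II)},\end{cases} \tag{10}$$
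and no equally fast rule does better. The same algorithm is thus optimal for both error types, at all these separations, and in both noise classes.

## V. Mean-Square-Error Analysis

### A. Stability

For a positive vector $p$ and $W=\mathrm{col}\{w_j\}$, write $\|W\|_p^2=\sum_jp_j\|w_j\|^2$.

**Lemma 1 (Contraction).** Let $A$ be any nonnegative matrix with unit column sums such that $A_{mj}>0$ for $m\in\mathcal N_j^g$ and $Ap=p$ for some positive $p$. Define $\mathcal T(W)_j=\sum_mA_{mj}(w_m-\nu\nabla J_m(w_m))$. For $0<\nu\le\min\{1,1/(2L)\}$,
$$\|\mathcal T(W)-\mathcal T(W')\|_p^2\le(1-c\nu)\|W-W'\|_p^2.$$

*Proof:* Let $z_m=w_m-w_m'$ and $\phi_m=z_m-\nu(\nabla J_m(w_m)-\nabla J_m(w'_m))$. Assumption 1 gives $\|\phi_m\|\le(1-\nu\lambda_m)\|z_m\|$, so $\|z_m\|^2\ge(1+2\nu\lambda_m)\|\phi_m\|^2$. Since $Ap=p$,
$$\|\mathcal T(W)-\mathcal T(W')\|_p^2=\|\phi\|_p^2-S(\phi),\qquad S(\phi)=\frac12\sum_{j,m,m'}p_jA_{mj}A_{m'j}\|\phi_m-\phi_{m'}\|^2.$$
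If $S(\phi)=0$, then $\phi$ is constant on each group, and each group contains some $\lambda_m>0$. The quadratic form $S(\phi)+2\sum_mp_m\lambda_m\|\phi_m\|^2$ is therefore at least $c'\|\phi\|_p^2$ for some $c'>0$. As $\nu\le1$,
$$\|z\|_p^2-\|\mathcal T(W)-\mathcal T(W')\|_p^2\ge c'\nu\|\phi\|_p^2\ge c'\nu\|\mathcal T(W)-\mathcal T(W')\|_p^2.$$
Take $c=c'/(1+c')$. ∎

For recursion (3), let $p$ stack the Perron probability vectors of the groups, and put $V_i=\|\widetilde W_i\|_p^2$. The vector of minimizers is a fixed point of $\mathcal T$. The noise is conditionally centered and adds at most $C\nu^2(1+V_{i-1})$ to the second moment. After reducing $c$, we obtain
$$\mathbb E[V_i\mid\mathcal F_{i-1}]\le(1-c\nu)V_{i-1}+C\nu^2,\qquad \mathbb E[V_{\tau+m}\mid\mathcal F_\tau]\le(1-c\nu)^mV_\tau+C\nu. \tag{11}$$

### B. Reaction to a Change

**Lemma 2 (Timely updates).** In the setting of Theorem 1(a), the following event has conditional probability at least $1-Cn^{-1/4}(1+V_\tau)$ given $\mathcal F_\tau$: the link is updated during $(\tau+b,\tau+n]$, and every update in that interval is correct.

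*Proof:* All probabilities are conditional on $\mathcal F_\tau$. Let $\Omega$ be the event that $\|w_{j,i}-w_j^o\|\le\epsilon^2/2$ for all $j$ and all $i\in[\tau+b,\tau+n]$. By (11), $V_i+C\nu^2(\tau+n-i)$ is a nonnegative supermartingale on this interval. The maximal inequality gives
$$\mathbb P[\Omega^c]\le Ch^4\big(e^{-c\nu b}V_\tau+\nu+n\nu^2\big)\le Cn^{-1/4}(1+V_\tau),$$
because $h^4\le n^{1/4}$, $n\nu^2=n^{-1/2}$ and $\nu b\ge cn^{3/16}$.

Since $(h+2)b\le n$, the interval contains $h$ consecutive frames together with their starting points. On $\Omega$, condition (4) holds in these frames. Write $\mathbb E_{i-1}$ for expectation given $\mathcal F_{i-1}$. We have $\|g_{j,i}-y_{j,i}\|\le\epsilon^2\|g_{j,i}\|^2$ and $y_{j,i}y_{j,i}^{\mathsf T}\le g_{j,i}g_{j,i}^{\mathsf T}$. Hence, on $\Omega$ and within these frames,
$$\|\mathbb E_{i-1}y_{j,i}\|\le C\epsilon^2\le\epsilon/2,\qquad \mathbb E_{i-1}\,y_{j,i}y_{j,i}^{\mathsf T}\le(\sigma_j^2+L^2\epsilon^4)I\le(\sigma_j^2+\epsilon/2)I.$$

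The martingale differences obtained by centering $y_{j,i}$ and $y_{j,i}y_{j,i}^{\mathsf T}$ have second moments at most $h^8$, in the Euclidean and Frobenius norms respectively. By Chebyshev's inequality, a frame average of either exceeds $\epsilon/2$ in norm with probability at most $4h^{10}/b$. A union bound over agents and frames gives $8Nh^{11}/b\le Cn^{-1/4}$.

Outside these exceptional events, all agents are quiet for $h$ consecutive frames, so all counters reach $h$. On $\Omega$, the distance $\|w_{k,i}-w_{\ell,i}\|$ stays within $\epsilon^2$ of $d$. An update therefore occurs, and every update in the interval is correct. ∎

## VI. Error Probability Analysis

### A. An Exponential Inequality

The next lemma supplies exponential bounds from a variance condition alone.

**Lemma 3 (Quadratic score).** There are continuous functions $\gamma_1$ and $\gamma_2\ge0$ on $[0,\infty)$, both zero at $0$, such that
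$$f_x(z)=K(x)-\gamma_1(x)z-\gamma_2(x)(z^2-1)$$
satisfies $\mathbb E\,e^{f_x(Z)}\le1$ whenever $\mathbb EZ\ge x$ and $\operatorname{Var}Z\le1$.

*Proof:* See Appendix A. ∎

The sum of $f_x$ over a sample depends only on the first two empirical moments, and these are what (5) and (6) control. We may therefore choose $x$ in the analysis, according to the true estimation error, without the agents knowing it.

### B. Upper Bounds on the Error Probabilities

**Lemma 4 (Wrong updates).** Under a fixed model in $\mathcal M$, the probability of a wrong update at the end of any given frame $t$ is at most $\exp(-n\mathcal E(\delta)+C\epsilon n)$.

*Proof:* Counters grow by at most one per frame, so we may assume $t\ge h$. Put
$$i_0=(t-h)b,\qquad n'=(h-N)b\ge(1-C\epsilon)n,\qquad \mathcal I=\{i_0+1,\dots,i_0+n'\}.$$
Let $\zeta_1=w_{k,i_0}$ and $\zeta_2=w_{\ell,i_0}$. Let $r_a$ be the distance from $\zeta_a$ to the minimizer of $\mathcal G_a$.

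*Step 1: consequences of a wrong update.* If $\chi_{k,t}=h$, induction gives $\chi_{j,t-v}\ge h-v$ for $0\le v<h$ and every $j$ within $v$ in-group hops of $k$. Thus $k$ is quiet in frames $t-h+1,\dots,t$, and all of $\mathcal G_1$ is quiet in frames $t-h+1,\dots,t-N$. The same holds for $\ell$ and $\mathcal G_2$.

By (4), each agent of $\mathcal G_a$ is within $N\epsilon^2\le\epsilon$ of $\zeta_a$ at time $i_0$, and it moves at most $\epsilon^2$ in each quiet frame. Hence, for every $i\in\mathcal I$, the $\mathcal F_{i-1}$-measurable event
$$\Omega_i=\{\|w_{j,i-1}-\zeta_a\|\le2\epsilon\ \text{ for all }j\in\mathcal G_a,\ a=1,2\}$$
occurs. In addition, $w_{k,tb}$ and $w_{\ell,tb}$ are within $\epsilon$ of $\zeta_1$ and $\zeta_2$.

A wrong update therefore forces $\|\zeta_1-\zeta_2\|\ge\Delta-3\epsilon$ if $d=0$, and $\|\zeta_1-\zeta_2\|\le3\epsilon$ if $d\ge\Delta$. In both cases,
$$r_1+r_2\ge\delta-3\epsilon. \tag{12}$$
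We now condition on $\mathcal F_{i_0}$ and assume (12). Let $\rho_1=\min\{r_1,\delta\}$ and $\rho_2=\delta-\rho_1$. Since $\delta\le R$, we have $\min\{r_a,R\}\ge\rho_a-3\epsilon$.

*Step 2: scalar projections.* Let $u_a$ be the unit vector pointing from the minimizer of $\mathcal G_a$ to $\zeta_a$, chosen arbitrarily if $r_a=0$. Let $\omega_a=\max\{1,(r_a+2\epsilon)/R\}$, so that $r_a/\omega_a\ge\min\{r_a,R\}-2\epsilon$. For $j\in\mathcal G_a$, define
$$X_{j,i}=\frac{u_a^{\mathsf T}g_{j,i}}{\sigma_j\omega_a},\qquad Y_{j,i}=\frac{u_a^{\mathsf T}y_{j,i}}{\sigma_j\omega_a}.$$
Assumption 1 gives $u_a^{\mathsf T}\nabla J_j(\zeta_a)\ge\lambda_jr_a$. On $\Omega_i$, the conditional variance of $X_{j,i}$ is at most one by (2), and
$$\mathbb E_{i-1}X_{j,i}\ge\frac{\lambda_jr_a-2L\epsilon}{\sigma_j\omega_a}\ge\beta_j\rho_a-C_1\epsilon,\qquad C_1=\frac{7L}{\min_m\sigma_m}.$$

For $\mathcal M_{\rm ind}$, take the index set $\mathcal U=\mathcal G_1\cup\mathcal G_2$ and put $x_j=(\beta_j\rho_a-C_1\epsilon)_+$.

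For $\mathcal M_{\rm dep}$, take a single new index, $\mathcal U=\{0\}$. Choose $j_a\in\mathcal G_a$ with $\beta_{j_a}=1/\kappa_a$, and put
$$X_{0,i}=\frac{\kappa_1X_{j_1,i}+\kappa_2X_{j_2,i}}{\kappa_1+\kappa_2},\qquad x_0=\Big(\frac\delta{\kappa_1+\kappa_2}-C_1\epsilon\Big)_+.$$
Define $Y_{0,i}$ in the same way. By convexity, $X_{0,i}$ has conditional variance at most one on $\Omega_i$.

In both classes, each $j\in\mathcal U$ has either $x_j=0$, in which case $f_{x_j}\equiv0$, or $\mathbb E_{i-1}X_{j,i}\ge x_j$ on $\Omega_i$. The $x_j$ lie in a fixed bounded interval, on which $K$ is Lipschitz. Therefore
$$\sum_{j\in\mathcal U}K(x_j)\ge\mathcal E(\delta)-C\epsilon. \tag{13}$$

*Step 3: an exponential moment.* Call time $i$ *clipped* if $\|g_{j,i}\|>h^2$ for some $j\in\mathcal G_1\cup\mathcal G_2$. Set $\Lambda_i=\log\epsilon$ at clipped times, and $\Lambda_i=\sum_{j\in\mathcal U}f_{x_j}(X_{j,i})$ otherwise. Then
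$$e^{\Lambda_i}\le\epsilon+\prod_{j\in\mathcal U}e^{f_{x_j}(X_{j,i})}.$$
The product has either a single factor or conditionally independent factors. Lemma 3 thus gives $\mathbb E_{i-1}e^{\Lambda_i}\le1+\epsilon$ on $\Omega_i$. By successive conditioning,
$$\mathbb E\Big[\prod_{i\in\mathcal I}\mathbf 1_{\Omega_i}e^{\Lambda_i}\ \Big|\ \mathcal F_{i_0}\Big]\le e^{\epsilon n}. \tag{14}$$

*Step 4: the product is large when the update is wrong.* On that event, (5) and (6) give, for every $j\in\mathcal U$,
$$\Big|\sum_{i\in\mathcal I}Y_{j,i}\Big|\le C\epsilon n',\qquad \sum_{i\in\mathcal I}Y_{j,i}^2\le(1+C\epsilon)n'.$$
Here we used $\omega_a\ge1$ and, for $j=0$, convexity. Since $\gamma_2\ge0$, these bounds and (13) yield
$$\sum_{i\in\mathcal I}\sum_{j\in\mathcal U}f_{x_j}(Y_{j,i})\ge n'(\mathcal E(\delta)-C\epsilon).$$
At unclipped times the inner sum equals $\Lambda_i$. At clipped times it exceeds $\Lambda_i$ by at most $Ch^2$, because $|Y_{j,i}|\le Ch^2$ and $\gamma_2\ge0$.

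Each clipped time has $\|y_{j,i}\|^2=h^4$ for some $j$. Taking traces in (6) shows that there are at most $Cn'/h^4$ such times. Consequently,
$$\sum_{i\in\mathcal I}\Lambda_i\ge n\mathcal E(\delta)-C\epsilon n.$$
Markov's inequality and (14) complete the proof. ∎

*Proof of Theorem 1:* The bound in (a) follows from Lemma 2. In the setting of Definition 1, applying (11) under $Q$ shows that the iterates at time $\tau$ have second moments bounded uniformly in $\tau$ and $n$. The left side of (1) is therefore zero.

For (b), let $\tau_m=i-n^2+mn$ for $0\le m\le n$. Let $H_m$ be the indicator that no update occurs in $(\tau_0,\tau_m]$. By Lemma 2 and (11),
$$\begin{aligned}\mathbb E[H_{m+1}(1+V_{\tau_{m+1}})\mid\mathcal F_{\tau_m}]&\le H_m\big(Cn^{-1/4}(1+V_{\tau_m})+e^{-c\nu n}V_{\tau_m}+C\nu\big)\\&\le n^{-1/5}H_m(1+V_{\tau_m}).\end{aligned}$$
Hence $\mathbb EH_n\le n^{-n/5}(1+\mathbb EV_{\tau_0})$.

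If $H_n=0$ and $D_i$ is wrong, then the last update was wrong, and it occurred at one of at most $n^2$ times. Lemma 4 gives
$$P_e(i)\le n^2e^{-n\mathcal E(\delta)+C\epsilon n}+n^{-n/5}(1+\mathbb EV_{\tau_0}).$$
Now $\epsilon n\le2n^{15/16}$, $V_{\tau_0}\le\|\widetilde W_{\tau_0}\|^2$, and $n^{-n/5}\le e^{-n\mathcal E(\delta)}$ for $n\ge n_0$. This proves the first bound in (b). The second follows because $\limsup_i\mathbb EV_i\le C\nu$ by (11). ∎

### C. Lower Bounds on the Error Probabilities

**Lemma 5 (Change of measure).** Let $Q$ and $P$ be i.i.d. models with opposite correct decisions. Suppose that the laws of one iteration's data are equivalent, with bounded log-likelihood ratio. If a sequence of rules satisfies (1) for this pair, then under $Q$,
$$\liminf_{i\to\infty}P_e(i)\ge\exp\big(-n\,\mathrm{KL}(P\|Q)-O(\sqrt n)\big).$$

*Proof:* By (1), there is $\eta>0$ such that, for all large $n$ and then all large $\tau$, the decision $D_{\tau+n}$ is correct for $P$ with probability at least $2\eta$ under the switched law. Under that law, the log-likelihood ratio with respect to $Q$ up to time $\tau+n$ is a sum of $n$ bounded i.i.d. terms with mean $\mathrm{KL}(P\|Q)$. By Chebyshev's inequality, it exceeds $n\,\mathrm{KL}(P\|Q)+C'\sqrt n$ with probability at most $\eta$, for some $C'=C'(P,Q,\eta)$. A decision that is correct for $P$ is wrong for $Q$. Changing measure gives $P_e(\tau+n)\ge\eta\,e^{-n\mathrm{KL}(P\|Q)-C'\sqrt n}$. ∎

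*Proof of Theorem 2:* For $x=2\sinh\varphi\ge0$, let $P_x$ give the points $-e^{-\varphi}$ and $e^{\varphi}$ the probabilities $e^{\varphi}/(2\cosh\varphi)$ and $e^{-\varphi}/(2\cosh\varphi)$. Let $Q_x$ exchange these probabilities. Both laws have variance one, their means are $0$ and $x$, and $\mathrm{KL}(P_x\|Q_x)=2\varphi\tanh\varphi=K(x)$.

Fix a unit vector $u$. Let $z=-\Delta u$ if $d=0$, and $z=0$ otherwise. Agents with $\lambda_j=0$ receive zero costs and no noise. The remaining agents of the two groups receive the sample gradients $\lambda_j(w-\xi_j)$, drawn independently at each iteration, where
$$\xi_j=z+\vartheta_jZ_ju\quad(j\in\mathcal G_1),\qquad \xi_j=-\vartheta_jZ_ju\quad(j\in\mathcal G_2).$$
All other groups receive noiseless quadratic costs with distant minimizers, identical under $P$ and $Q$.

For $\mathcal M_{\rm ind}$, let $(\rho_1,\rho_2)$ attain the minimum in (9), and set $\vartheta_j=1/\beta_j$. Take the $Z_j$ independent, with law $P_{\beta_j\rho_a}$ under $P$ and $Q_{\beta_j\rho_a}$ under $Q$, for $j\in\mathcal G_a$.

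For $\mathcal M_{\rm dep}$, set $x=\delta/(\kappa_1+\kappa_2)$, $\rho_a=\kappa_ax$, and $\vartheta_j=\kappa_a$ for $j\in\mathcal G_a$. Take all $Z_j$ equal to a single variable, with law $P_x$ under $P$ and $Q_x$ under $Q$.

In both constructions the noise covariance is $\lambda_j^2\vartheta_j^2uu^{\mathsf T}\le\sigma_j^2I$. So $P,Q\in\mathcal M$, and $\mathrm{KL}(P\|Q)=\mathcal E(\delta)$. The two group minimizers are $(z,0)$ under $P$ and $(z+\rho_1u,-\rho_2u)$ under $Q$. Thus $Q$ has separation $\|z+\delta u\|=d$, while $P$ has separation $\Delta$ if $d=0$ and separation $0$ otherwise. Lemma 5 applies. ∎

### D. Necessity of the Modifications

The test of [1] runs (3) with step-size $\mu$ and sets $D_i=1$ when $\|w_{k,i}-w_{\ell,i}\|^2<\theta$. Consider two singleton groups with $M=1$ and $J_j(w)=(w-w_j^o)^2/2$. Let the noise be additive and i.i.d. over agents and time, with density $\frac52|s|^{-6}$ on $|s|\ge1$. Its fourth moment is finite, and all the assumptions of [1] on costs and noise hold.

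**Proposition 1 (Heavy tails).** In this example:

(a) For every $\theta>0$ and every $d$, the test of [1] has $\liminf_iP_e(i)\ge c'\mu^5$ for small $\mu$, where $c'=c'(\theta,d)>0$.

(b) Suppose that a sequence of rules reacts within $n$ iterations on all models satisfying the cost and noise assumptions of [1], with no common bound on the moments. Then, for $d=0$, it has $\liminf_iP_e(i)\ge e^{-o(n)}$.

*Proof:* (a) Write $w_{k,i}-w_{\ell,i}=U_i-\mu s_{k,i}$, where $U_i$ is independent of $s_{k,i}$. The mean of $U_i$ tends to $w_k^o-w_\ell^o$, and its variance is $O(\mu)$. For small $\mu$ and large $i$, it lies within $\sqrt\theta/2$ of $w_k^o-w_\ell^o$ with probability at least $1/2$. On that event, the test errs whenever $\mu s_{k,i}$ falls in a fixed interval. For $d=0$ take $(2\sqrt\theta,3\sqrt\theta)$, and for $d>0$ take the open interval of radius $\sqrt\theta/2$ around $w_k^o-w_\ell^o$. Each has probability at least a constant times $\mu^5$.

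(b) Let $Q$ be the example with $d=0$, translated so that $w_k^o=0$. Agent $k$ observes $w-\xi$, where $\xi$ has the noise law $F$. For $v>\max\{1,\Delta\}$, obtain $P$ by replacing $F$ at agent $k$ with $(1-\pi)F+\pi F(\cdot\mid[v,2v])$, where $\pi\le\Delta/v$ is chosen to make the mean $\Delta$. The model $P$ has separation $\Delta$ and finite fourth moments, and its log-likelihood ratio to $Q$ is bounded. By convexity,
$$\mathrm{KL}(P\|Q)\le\pi\log\frac1{F([v,2v])}=O\Big(\frac{\log v}{v}\Big).$$
Apply Lemma 5 and let $v\to\infty$. ∎

### E. The Gaussian Case

The gate can help even when the Gaussian approximation is exact. Take two singleton groups with Hessians $\lambda I$ and independent additive Gaussian noises of covariance $\sigma^2I$. Put $x=\lambda\Delta/\sigma$.

Under the test of [1], $w_{k,i}-w_{\ell,i}$ is Gaussian with steady-state covariance $(1+o(1))(\mu\sigma^2/\lambda)I$. For $\theta<\Delta^2$, the values of $-\log P_e$ at $d=0$ and $d=\Delta$ are asymptotic to $\lambda\theta/(2\mu\sigma^2)$ and $\lambda(\Delta-\sqrt\theta)^2/(2\mu\sigma^2)$. The smaller of these is at most $x^2/(8\lambda\mu)$.

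After a change, the mean difference relaxes at rate $1-\mu\lambda$. In one of the two directions between $d=0$ and $d=\Delta$, it must travel at least $\Delta/2$ to cross the threshold. This takes at least $(\log2-o(1))/(\lambda\mu)$ iterations. The smaller exponent of that test, per iteration of reaction time, is therefore at most $x^2/(8\log2)$.

On the other hand, $\varphi\ge\tanh\varphi$ gives $K(r)\ge2r^2/(4+x^2)$ for $r\le x$. Hence $\mathcal E_{\rm ind}(\Delta)\ge x^2/(4+x^2)$. This exceeds $x^2/(8\log 2)$ for $x\le1.2$, by a factor that tends to $2\log2\approx1.39$ as $x\to0$. For large $x$ our guarantee is the smaller one, since it must hold for every noise law of that variance.

### F. Dynamics of the Learning Recursion

Let $W_i'$ stack the iterates of (7). Let $W_i^\star$ be generated by the same recursion and the same data, with $A'(i-1)$ replaced by the Metropolis matrix $A^\star$ of the true clusters. Let $\mathcal E_{\min}$ be the smallest value of $\mathcal E(\Delta)$ over the links between groups.

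**Theorem 3 (Oracle performance).** Consider a model in $\mathcal M$ that satisfies Assumptions 1–3 of [1] and in which every link has separation zero or at least $\Delta$. Suppose that, for some $L_s$ and all $\mathcal F_{i-1}$-measurable $w,w'$,
$$\mathbb E\big[\|s_{j,i}(w)-s_{j,i}(w')\|^2\mid\mathcal F_{i-1}\big]\le L_s^2\|w-w'\|^2. \tag{15}$$
If $n=\lceil T/\mu\rceil$, then as $\mu\to0$,
$$\limsup_{i\to\infty}\mathbb E\|W_i'-W_i^\star\|^2\le\exp\Big(-\frac{T\mathcal E_{\min}-o(1)}{2\mu}\Big).$$

*Proof:* See Appendix B. ∎

Condition (15) holds, for example, in least-squares regression with i.i.d. regressors that have finite fourth moments. The theorem shows that the final estimates have the mean-square deviation of the fully informed network, up to an exponentially small term. Their errors, divided by $\sqrt\mu$, also have the same limit law.

## VII. Conclusions

Exponentially reliable clustering does not follow from asymptotic normality. It can be obtained from a variance bound by changing a decision only after both groups have been quiet for long enough. The exponents (9) are the best possible at a given reaction time. They show that every strongly convex agent contributes when the noises are independent, while only the best agent of each group counts under worst-case dependence. The results are asymptotic. The parameters $h$, $b$ and $\nu$ were chosen to keep the proofs short, and their tuning at moderate step-sizes is not studied here.

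## Appendix A: Proof of Lemma 3

For $x=0$, take $f_0\equiv0$. For $x=2\sinh\varphi>0$, put $\eta=2\varphi$ and
$$a_0=\frac12\Big(\cosh\eta-\frac\eta{\sinh\eta}\Big)>0,\qquad b_0=\frac12(\eta\coth\eta-1)>0.$$
Define the quadratics
$$q(t)=\cosh\eta-t\sinh\eta+a_0(t^2-1),\qquad \psi(t)=-\eta t-b_0(t^2-1).$$
Let $t(z)=(z-\sinh\varphi)/\cosh\varphi$ and $f_x(z)=\psi(t(z))$. Since $t(z)^2-1=(z^2-xz-1)/\cosh^2\varphi$, the function $f_x$ has the required form, with
$$\gamma_2(x)=\frac{b_0}{\cosh^2\varphi},\qquad \gamma_1(x)=\frac{\eta}{\cosh\varphi}-x\gamma_2(x).$$
Both coefficients are continuous and tend to zero with $x$.

We first show that $e^\psi\le q$. Substitution gives
$$q(\pm1)=e^{\mp\eta}=e^{\psi(\pm1)},\qquad q'(\pm1)=\pm\Big(e^{\mp\eta}-\frac\eta{\sinh\eta}\Big)=q(\pm1)\psi'(\pm1).$$
So $G=qe^{-\psi}$ satisfies $G(\pm1)=1$ and $G'(\pm1)=0$. By Rolle's theorem, $G'$ has a third zero in $(-1,1)$. The function $e^{\psi}G'=q'-q\psi'$ is a cubic with leading coefficient $2a_0b_0>0$, so these are all its zeros and its signs are $-,+,-,+$. The minimum of $G$ is therefore attained at $\pm1$, and $G\ge1$.

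Next, $\psi$ is maximal at $t_0=-\eta/(2b_0)<0$, and $q$ decreases on $(-\infty,0]$. For every real $t$ and every $v\ge0$, it follows that
$$e^{\psi(t+v)}\le e^{\psi(\max\{t,t_0\})}\le q(\max\{t,t_0\})\le q(t).$$

Finally, write $t(Z)=U+v$ with $v=(\mathbb EZ-x)/\cosh\varphi\ge0$. Then $\mathbb EU=\tanh\varphi$ and $\mathbb EU^2\le\tanh^2\varphi+\cosh^{-2}\varphi=1$. Hence
$$\mathbb E\,e^{f_x(Z)}\le\mathbb E\,q(U)\le\cosh2\varphi-\tanh\varphi\,\sinh2\varphi=1.\qquad∎$$

## Appendix B: Proof of Theorem 3

Constants in this appendix may depend on the model. Let $\Psi_i'$ and $\Psi_i^\star$ be the two network iterates after the gradient step and before the combination step. Metropolis matrices are symmetric, so, with matrices acting blockwise,
$$W_i'-W_i^\star=A'(i-1)(\Psi_i'-\Psi_i^\star)+\big(A'(i-1)-A^\star\big)\Psi_i^\star. \tag{16}$$

The matrix $A'(i-1)$ is $\mathcal F_{i-1}$-measurable and takes finitely many values. Each value is doubly stochastic and is positive on the diagonal and on the in-group links. Lemma 1 therefore applies with step-size $\mu$, uniform $p$ and a common constant $c$. By (15), the first term of (16) has conditional second moment at most
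$$(1-c\mu+L_s^2\mu^2)\|W'_{i-1}-W^\star_{i-1}\|^2.$$

The second term vanishes unless some decision at time $i-1$ is wrong. By Theorem 1(b) and the monotonicity of $\mathcal E$, the limit superior of the probability of that event is at most
$$\pi_n=N^2\exp(-n\mathcal E_{\min}+Cn^{15/16}).$$
The conditional second moment of the second term is at most $C(1+\|W_{i-1}^\star\|^2)$.

We now use Theorem 1 of [1]. It states that, under Assumptions 1–3 there and for small $\mu$, the adapt-then-combine recursion over fixed groups has a fourth-order error moment whose limit superior is $O(\mu^2)$. Applied with the clusters as groups, it gives $\limsup_i\mathbb E\|W_i^\star\|^4\le C$. By the Cauchy–Schwarz inequality, the second moment of the second term of (16) has limit superior at most $C\pi_n^{1/2}$.

Let $e_i=(\mathbb E\|W_i'-W_i^\star\|^2)^{1/2}$, which is finite for each $i$. For small $\mu$ and large $i$, Minkowski's inequality gives
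$$e_i\le(1-c\mu/4)\,e_{i-1}+C\pi_n^{1/4}.$$
Thus $\limsup_ie_i^2\le C\mu^{-2}\pi_n^{1/2}$, which is the stated bound. ∎
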